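# How Far Better Cuts Can Speed Up the Excessive Gap Basic Procedure in Chubanov's Method

Claude

*Autonomous unpublished manuscript*

Wei and Roos used Nesterov's excessive gap method as the basic procedure in Chubanov's method for the system $Ax=0$, $x>0$, and obtained the iteration bound $O(n^{3/2})$. We show that $18n^{6/5}$ iterations suffice if the usual stopping tests are also applied to the auxiliary vectors of the method. We then show that no choice of cut lowers this exponent. For every large $n$ there is a feasible integer instance that admits no cut at all. On this instance the method, with its standard starting point and parameters, has no iterate with a positive projection during the first $n^{6/5}/(\ln n)^{24}$ iterations.

**Keywords:** *Linear homogeneous systems, Chubanov's method, Excessive gap, Lower bound.*

## 1. Introduction

Let $A$ be an integer matrix with $n$ columns and full row rank. The problem of interest is

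$$\text{find } x\in\mathbb R^n \text{ with } Ax=0,\quad x>0. \tag{1}$$

Chubanov's method [4] works with the normalized system

$$Ax=0,\quad x\in(0,1]^n. \tag{2}$$

It repeatedly calls a Basic Procedure (BP), which must deliver one of the following:

- a solution of (1);
- a proof that (1) is infeasible;
- a *proper cut*, that is, an index $i$ such that all solutions of (2) satisfy $x_i\le\frac12$.

After a cut, the corresponding column of $A$ is rescaled. There are $O(nL)$ calls, where $L$ is the bit size of $A$.

The BPs in [4, 9] take $O(n^3)$ iterations per call. Wei and Roos [12] obtained $O(n^{3/2})$ with Nesterov's excessive gap technique [6] and the sharper cut of [9]. The same iteration, with the same order of bound, is the smooth perceptron scheme of Peña and Soheili [7]. It was the fastest of the four BPs compared in [8]. We know of no smaller published bound for this procedure, and of no published lower bound in terms of $n$.

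Three different cuts are listed in [12], and all three lead there to the exponent $3/2$. We ask how much can be gained from better cuts, and find that the best attainable exponent is exactly $6/5$.

- If the stopping tests are applied to all vectors that the method computes, then even Chubanov's original cut gives termination within $18n^{6/5}$ iterations (Theorem 3.3).
- For all large $n$ there is an instance where every variable attains the value 1 in (2), and where no iterate has a positive projection for $n^{6/5}/(\ln n)^{24}$ iterations (Theorem 6.2).

The second result applies to every valid cut, however it is computed. It concerns one call of this particular iteration, in exact arithmetic and from its standard start. It is not a lower bound for arbitrary BPs. We have not optimized the power of the logarithm.

The upper bound uses a dissipation term that is discarded in [12]. Such terms are known from the study of Hessian-driven damping [1, 10]. For the lower bound we regard the iteration as the motion of a particle, as in [11], and let the particle collide with a long sequence of walls. The walls are specified by their Gram matrix, a device that Burago and Ivanov [3] used for billiards in cones.

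Section 2 states the algorithm and Section 3 proves the upper bound. The example is built in Sections 4 and 5 and completed in Section 6. Section 7 gives the resulting time complexity.

## 2. Preliminaries

Let $P$ be the orthogonal projection onto the null space of $A$, let $\Delta$ be the unit simplex, and put $\bar u=\mathbf 1/n$. For $y\in\Delta$, Chubanov's cut is $x_i\le\sqrt n\,\|Py\|/y_i$. It is proper for some $i$ if

$$2\sqrt n\,\|Py\|\le\|y\|_\infty. \tag{3}$$

The other two cuts in [12] are at least as tight. For $u\in\Delta$ and $\mu>0$, define

$$y_\mu(u)=\operatorname{argmin}_{w\in\Delta}\Big\{w^TPu+\frac\mu2\|w-\bar u\|^2\Big\}. \tag{4}$$

**Algorithm 1: Excessive Gap BP**

Start with $u_0=\bar u$, $\mu_0=2$ and $y_0=w_0=y_{\mu_0}(u_0)$. For $k=0,1,\dots$ do the following.

1. Put $\theta_k=2/(k+3)$ and $\hat y_k=(1-\theta_k)y_k+\theta_kw_k$.
2. Halt if some $q\in\{u_k,y_k,\hat y_k,w_k\}$ satisfies $Pq>0$, satisfies $0\ne q-Pq\ge0$, or yields a proper cut.
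3. Put $u_{k+1}=(1-\theta_k)u_k+\theta_k\hat y_k$ and $\mu_{k+1}=(1-\theta_k)\mu_k$.
4. Put $w_{k+1}=y_{\mu_{k+1}}(u_{k+1})$ and $y_{k+1}=(1-\theta_k)y_k+\theta_kw_{k+1}$.

The listing in [12] has $y_{\mu_k}(y_k)$ in place of $w_k$ in step 1. We read this as a misprint, since the proof of Lemma 3.2 there requires $y_{\mu_k}(u_k)$, which is also the choice in [7]. Step 2 contains all tests used in [12]. The new test that matters is the cut test for $w_k$.

We will also run the recursion, without step 2, for any matrix $P=B^TB$ with $\|B\|\le1$. A projection is the case $B=P$. Put

$$a_k=\frac{k+1}2,\qquad M_k=\sum_{j\le k}a_j=\frac{(k+1)(k+2)}4=\frac1{\mu_k},$$

so that $\theta_k=a_{k+1}/M_{k+1}$. For a sequence $q_0,q_1,\dots$ define

$$(Sq)_k=\sum_{j\le k}a_jq_j,\qquad (Dq)_k=\sum_{j<k}\theta_j\big((Sq)_j+a_{j+1}q_j\big).$$

With $U_k=M_ku_k$, the recursion becomes

$$M_ky_k=(Sw)_k,\qquad U_{k+1}-U_k=a_{k+1}\hat y_k,\qquad U_k=\tfrac12\bar u+(Dw)_k. \tag{5}$$

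The optimality conditions for (4) give

$$w_k=(\lambda_k\mathbf 1-PU_k)^+, \tag{6}$$

where $\lambda_k$ is the unique number for which the entries sum to 1. Coordinate $i$ is called *inactive* at time $k$ if $w_{k,i}=0$.

## 3. Iteration Bound

The excessive gap, multiplied by $M_k$, is

$$E_k=\Psi_k-\frac{M_k}2\big(\|Bu_k\|^2+\|By_k\|^2\big),\qquad\text{where } \Psi_k=w_k^TPU_k+\tfrac12\|w_k-\bar u\|^2.$$

Since $w_k$ minimizes a strongly convex function, we have

$$y^TPU_k+\tfrac12\|y-\bar u\|^2\ge\Psi_k+\tfrac12\|y-w_k\|^2,\qquad y\in\Delta. \tag{7}$$

**Lemma 3.1.** $E_0\ge0$ and $E_{k+1}\ge E_k+\frac19\|B(w_k-y_k)\|^2$.

**Proof.** Direct substitution gives $E_0=\frac12\|w_0-\bar u\|^2-\frac14\|B(w_0-\bar u)\|^2\ge0$. Next, omit the index $k$, mark index $k+1$ by a prime, and let $a=a_{k+1}$. By (7) and by convexity,

$$\Psi'\ge\Psi+\tfrac12\|w'-w\|^2+a\,w'^TP\hat y,\qquad M'\|Bu'\|^2\le M\|Bu\|^2+a\|B\hat y\|^2.$$

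Expanding around $\hat y$ and using $M'y'-My=aw'$, we find

$$M'\|By'\|^2-M\|By\|^2=M'\|B(y'-\hat y)\|^2-M\|B(y-\hat y)\|^2+2a\,w'^TP\hat y-a\|B\hat y\|^2.$$

Now $y'-\hat y=\theta(w'-w)$ and $\hat y-y=\theta(w-y)$. Therefore

$$2(E'-E)\ge\|w'-w\|^2-M'\theta^2\|B(w'-w)\|^2+M\theta^2\|B(w-y)\|^2.$$

The lemma follows from $M'\theta^2\le1$ and $M\theta^2\ge\frac29$. ■

**Lemma 3.2.** For every $y\in\Delta$,

$$2E_k+\|w_k-y\|^2+M_k\big(\|B(u_k-y)\|^2+\|By_k\|^2-\|By\|^2\big)\le\|y\|^2-\frac1n .$$

**Proof.** In (7), substitute $2y^TPu_k=\|By\|^2+\|Bu_k\|^2-\|B(u_k-y)\|^2$ and $\|y-\bar u\|^2=\|y\|^2-1/n$. ■

**Theorem 3.3.** Suppose that the cut test succeeds for every vector satisfying (3). Then Algorithm 1 halts with $k\le18n^{6/5}$.

**Proof.** Put $\delta_k=1+2nE_k$. Lemma 3.1, and Lemma 3.2 with $y=y_k$, give

$$1\le\delta_k\le n\|y_k\|^2\le n\|y_k\|_\infty\le n .$$

Consider an iteration $k\ge14n^{6/5}$ at which the algorithm does not halt, and let $r=\|Py_k\|$. Since $y_k$ violates (3), we have $r>\delta_k/(2n^{3/2})$.

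Some entry of $Pu_k$ is nonpositive, so (6) gives $\|w_k\|_\infty\ge\lambda_k$. It also gives $w_k^TPU_k=\lambda_k-\|w_k\|^2$, whence $\lambda_k\ge\Psi_k\ge M_kr^2/2$. Since $w_k$ violates (3) and $M_k\ge16n^2$,

$$\|Pw_k\|\ge\frac{M_kr^2}{4\sqrt n}\ge2r,\qquad\text{so}\qquad \|P(w_k-y_k)\|\ge\frac{M_kr^2}{8\sqrt n}\ge\frac{k^2\delta_k^2}{128\,n^{7/2}}.$$

Lemma 3.1 now yields

$$\delta_{k+1}-\delta_k\ge\frac{k^4\delta_k^4}{73728\,n^6}\ge\tfrac12n^{-6/5}\delta_k^2 .$$

As $\delta_k\le n$, it follows that $1/\delta_k-1/\delta_{k+1}\ge\frac13n^{-6/5}$. Because $0<1/\delta_k\le1$, there are fewer than $3n^{6/5}$ such iterations. So the algorithm halts with $k<17n^{6/5}+1$. ■

## 4. A Family of Instances

We first construct a matrix $B$ with $\|B\|\le1$ and columns $b_i$. It will be converted into a projection in Section 6.

Think of $p_k=BU_k$ as the position of a particle. By (5) and (6), coordinate $i$ accelerates the particle in the direction $b_i$ whenever $b_i^Tp_k<\lambda_k$. It thus acts as a soft wall. If the particle enters this wall to a depth greater than $\lambda_k$, then $(Pu_k)_i<0$. After an initial period, we will arrange that such a collision is always in progress.

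From now on $n$ is sufficiently large. All asymptotic estimates are uniform in the indices and in the choices made below, and $\tilde O$ hides powers of $\ln n$. Put

$$\begin{gathered}\varepsilon=1/\ln n,\qquad T=\varepsilon^{24}n^{6/5},\qquad t_0=\varepsilon^{14}n,\qquad \rho=1/(t_0\sqrt n),\\ s=4\lfloor\varepsilon^9n\rfloor,\qquad s'=\lfloor\varepsilon^6n\rfloor,\qquad \tau=2\lfloor\varepsilon^8\sqrt n\rfloor,\qquad N=\lfloor\varepsilon\tau\rfloor .\end{gathered} \tag{8}$$

There is a *stage* $\ell\ge0$ for each time $t_\ell=(1+\varepsilon^2)^\ell t_0\le T$, so there are $O(\varepsilon^{-3})$ stages. The constants of stage $\ell$ are

$$\Pi_\ell=n^{-8/5}t_\ell,\qquad Q_\ell=\frac{\varepsilon^{13}t_\ell}{\sqrt n},\qquad \gamma_\ell=\frac4{n\rho t_\ell^2},\qquad \Gamma_\ell=\frac{16\varepsilon\Pi_\ell}{\rho t_\ell^2}.$$

They satisfy $\gamma_\ell\le4\rho$ and $\rho\le\Gamma_\ell\le n^{-11/10}$.

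There is a *chain* for each $h_0\in[2t_0,T]$ of the form $4N\tau j+j'\tau/2$, with $j$ an integer and $j'\in\{0,\dots,7\}$. A chain consists of $2N$ coordinates, called *walls* and numbered $1,\dots,2N$. Wall $i$ has the *hitting time* $h_i=h_0+4\tau i$. The chain belongs to the last stage with $(1+\varepsilon)t_\ell\le h_0$. Since $N\tau=O(\varepsilon^3t_0)$, we have

$$h_i=(1+\varepsilon+O(\varepsilon^2))\,t_\ell,\qquad 0\le i\le2N+1. \tag{9}$$

The total number of walls is $W=O(T/\tau)=O(n^{7/10})$.

The columns of $B$ lie in the orthogonal sum of a plane, with orthonormal basis $e,e'$, and one space $H_\ell$ for each stage. The dimension of $H_\ell$ is one more than the number of walls of the stage. Fix unit vectors $f_\ell\in H_\ell$, and put $H=\bigoplus_\ell H_\ell$ and $\alpha=\sqrt{(1-\varepsilon^2)/(2s)}$. Apart from the walls, the coordinates come in blocks with equal columns.

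| Coordinates | Number | Column |
|---|---|---|
| block $K_1$ | all remaining | $\rho e$ |
| block $K_2$ | $s$ | $\rho(-e+\varepsilon^{-4}e')$ |
| block $K_3$ | $s'$ | $\alpha\sqrt{s/s'}\,e$ |
| block $K_4$ | $s$ | $\alpha e$ |
| source blocks $j=-1,0,1$ of stage $\ell$ | $s,\ 2s,\ s$ | $(\rho+(1+j\varepsilon^2)\gamma_\ell)e-(-1)^jf_\ell/(t_\ell\sqrt n)$ |
| wall $i$ of stage $\ell$ | $1$ | $(\rho+\Gamma_\ell)e+c_i$ |
| counterweight block of stage $\ell$ | $s$ | $(\rho+\Gamma_\ell)e-\bar c_\ell$ |

Here $c_i\in H_\ell$, and $\bar c_\ell=\frac1s\sum c_i$, the sum being over the walls of the stage. Note that $|K_1|=(1-O(\varepsilon^6))n$.

Block $K_2$ prevents termination up to time $3t_0$. Block $K_3$ keeps $K_4$ inactive, and $K_4$ is reserved for the conversion into a projection. The sources push the particle towards the walls. The counterweights cancel the force that the walls exert at the start.

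We call $B$ *admissible* if $\|c_i\|\le1/\tau$ for all walls and $c_i^Tc_j\le0$ for distinct walls. In the rest of this section $B$ is any admissible matrix. The matrix $C$ with columns $c_i$ then satisfies $\|Cx\|^2+\|C|x|\|^2\le2\|x\|^2/\tau^2$. Hence

$$\|C\|\le\sqrt2/\tau,\qquad \|\bar c_\ell\|\le\|C\|\sqrt W/s=\tilde O(n^{-23/20}). \tag{10}$$

Blocks $K_3$ and $K_4$ contribute $(1-\varepsilon^2)ee^T$ to $BB^T$. The other columns form a matrix of norm $\tilde O(n^{-1/2})$. So $\|B\|\le1$, and Lemmas 3.1 and 3.2 apply. Write

$$\xi_k=e^Tp_k,\qquad \nu_k=\lambda_k-\rho\xi_k .$$

**Lemma 4.1.**

(a) $\nu_k=(1+O(\varepsilon^3))/n$. The components in $H$ of $p_k$ and of $p_{k+1}-p_k$ have norms $O(\varepsilon^3(k+1)/\sqrt n)$ and $O(\varepsilon^3/\sqrt n)$, respectively.

(b) For $k\ge t_0/2$, each of $Bu_k$, $By_k$, $B\hat y_k$ is within $O(\varepsilon^3\rho)$ of $\rho e$. In particular, $\xi_k=(1+O(\varepsilon^3))\rho k^2/4$.

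(c) The sequence $\xi_k$ increases, $\xi_k\ge\rho M_k/2$, and $\lambda_k=o(\alpha\xi_k)$. Block $K_4$ is always inactive, and $K_3$ is inactive for $k\ge t_0/2$.

**Proof.** Let $y^*$ spread the mass $\beta=2/(\varepsilon^{-8}+4)$ uniformly over $K_2$ and the mass $1-\beta$ uniformly over $K_1$. Then

$$z^*:=By^*=\rho\big((1-2\beta)e+\varepsilon^{-4}\beta e'\big),\qquad R^2:=\|y^*\|^2-1/n=O(\varepsilon^6/n).$$

The choice of $\beta$ makes $b_i^Tz^*=\|z^*\|^2$ on $K_1\cup K_2$. Every other column is orthogonal to $e'$ and has $e^Tb_i\ge\rho$, so it satisfies $b_i^Tz^*\ge\|z^*\|^2$. Thus $\|By_k\|^2-\|z^*\|^2\ge\|By_k-z^*\|^2$, and Lemma 3.2 gives

$$\|w_k-y^*\|\le R,\qquad \|Bq-z^*\|=O(R/(k+1))\quad\text{for } q=u_k,y_k.$$

The last estimate then also holds for $q=\hat y_k$. Since $R=O(\varepsilon^3\rho t_0)$ and $\|z^*-\rho e\|=O(\varepsilon^4\rho)$, we obtain (b). Part (a) follows because $w_k$ equals $\nu_k^+$ throughout $K_1$, and $z^*\perp H$.

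The mass of $w_k$ on $K_2$ is at most $\beta+\sqrt sR\le\frac14$. Hence $e^TBw_k\ge\rho/2$ for all $k$, and $\xi_{k+1}-\xi_k\ge a_{k+1}\rho/2$. Block $K_3$ ensures $\xi_0=\Omega(\sqrt{s'}/n)$. Therefore $\xi_k\ge\rho M_k/2$ and $\alpha\xi_k=\Omega(\varepsilon^{-3/2}/n)$, so that $\lambda_k=\nu_k+\rho\xi_k=o(\alpha\xi_k)$. For $k\ge t_0/2$, part (b) gives $\xi_k=\Omega(\varepsilon^{14}\sqrt n)$, and hence $\lambda_k=o(\xi_k/\sqrt{s'})$. This proves (c). ■

When a stage is fixed, we omit $\ell$ from $t_\ell,\Pi_\ell,Q_\ell,\gamma_\ell,\Gamma_\ell,f_\ell$ and $\bar c_\ell$. Let $\omega_kf$ be the component in $H_\ell$ of the contribution of its source blocks to $Bw_k$. Put $X_k=(D\omega)_k$, and define the *gap*

$$g_k=(\rho+\Gamma)\xi_k-\lambda_k=\Gamma\xi_k-\nu_k .$$

Since $\Pi t_0^2/t^2\ge\varepsilon^4n^{-4/5}$, Lemma 4.1 gives

$$g_k=(1+O(\varepsilon^3))\,4\varepsilon\Pi k^2/t^2,\qquad k\ge t_0/2. \tag{11}$$

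**Lemma 4.2.**

(a) For $k\le(1-\varepsilon^2)t$, we have $\omega_k=0$, and $p_k$ and $Bw_k$ are orthogonal to $H_\ell$. Moreover, $w_k$ equals $(-g_k)^+$ on all walls and on the counterweight of the stage.

(b) The counterweight is inactive for $k\ge t_0/2$.

(c) For $k\le(1+\varepsilon^2)t+1$, we have $X_k=O(\varepsilon^2Q)$. For $k\ge(1+\varepsilon^2)t$, we have $\omega_k=0$ and $(S\omega)_k=(1+O(\varepsilon))Q$.

**Proof.** Let $w^{(j)}$ be the value of $w_k$ on source block $j$. Then

$$w^{(j)}=\Big(\nu_k-(1+j\varepsilon^2)\gamma\xi_k+(-1)^j\frac{f^Tp_k}{t\sqrt n}\Big)^+,\qquad \omega_k=\frac{s\,(w^{(-1)}-2w^{(0)}+w^{(1)})}{t\sqrt n}.$$

For $k\ge t_0/2$ and $r=k/t$, Lemma 4.1 gives

$$nw^{(j)}=\big(1-(1+j\varepsilon^2)r^2+O(\varepsilon^3(1+r^2))\big)^+ .$$

All three values therefore vanish for $r\ge1+\varepsilon^2$, and all three are positive for $r\le1-\varepsilon^2$. They are also positive for $k<t_0/2$, because $\xi_k$ increases.

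The columns of $B$ have a sum orthogonal to $H_\ell$, so $p_0\perp H_\ell$. Suppose that $p_k\perp H_\ell$ and $r\le1-\varepsilon^2$. Then $w^{(j)}$ is affine in $j$, so $\omega_k=0$. The walls and the counterweight share the value $(-g_k)^+$, so their contributions in $H_\ell$ cancel. Thus $Bw_k\perp H_\ell$, and (a) follows by induction from (5).

On the counterweight, $w_k$ equals $(-g_k+\bar c^Tp_k)^+$. For $k\le t/2$ the second term is zero. For $k\ge t/2$ it is $\tilde O(n^{-33/20}k)$, by (10) and Lemma 4.1(a), whereas $g_k\ge\varepsilon n^{-8/5}k$. This proves (b).

For $|r-1|\le\varepsilon^2$ we have

$$n(w^{(-1)}-2w^{(0)}+w^{(1)})=(\varepsilon^2-2|r-1|)^++O(\varepsilon^3).$$

Summed over these $k$, the right-hand side gives $(1+O(\varepsilon))\varepsilon^4t/2$. Hence $\sum a_k\omega_k=(1+O(\varepsilon))Q$ and $\sum a_k|\omega_k|=O(Q)$. In each of these $O(\varepsilon^2t)$ steps, $X_k$ changes by $O(Q/t)$. This proves (c). ■

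**Lemma 4.3.** For $t_0/2\le k\le2T$, we have $|\lambda_{k+1}-\lambda_k|=\tilde O(n^{-33/20})$. For $t\le k\le2t$, we have $g_{k+1}-g_k=O(\varepsilon\theta_k\Pi)$.

**Proof.** Both $w_k$ and $w_{k+1}$ sum to 1 and are positive on $K_1$. So (6) implies

$$|K_1|\,|\lambda_{k+1}-\lambda_k|\le\sum_i|b_i^T(p_{k+1}-p_k)|,$$

where the sum may omit $K_3$, $K_4$ and the counterweights, which are inactive at both times.

We have $\|p_{k+1}-p_k\|=O(\rho k)=\tilde O(n^{-3/10})$. Blocks $K_1$, $K_2$ and the sources therefore contribute $\tilde O(n^{-4/5})$. The $e$-components of the walls contribute $\tilde O(n^{-7/10})$. The vectors $c_i$ contribute at most $\sqrt W\,\|C\|\cdot O(n^{-1/2})=\tilde O(n^{-13/20})$. This proves the first claim.

The second claim follows from $(\rho+\Gamma)(\xi_{k+1}-\xi_k)=O(\Gamma\rho t)=O(\varepsilon n^{-8/5})$ and $\theta_k\Pi=\Theta(n^{-8/5})$. ■

## 5. Choice of the Walls

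Each collision will pass its momentum on to all later walls of the chain, with weights $\eta_r=1/(r(r+1))$, $r\ge1$, whose sum is 1. The slow decay of these weights is what excludes cuts.

Define numbers $v_i\ge2$, which will be the scaled collision speeds, by

$$v_i(v_i-2)=\sum_{1\le j<i}\eta_{i-j}\varphi_j,\qquad \varphi_j=v_j(v_j-1),\qquad i\ge1. \tag{12}$$

**Lemma 5.1.** We have $v_1=2$ and $v_{i-1}\le v_i\le v_{i-1}+2$. For $i\le2N$ we have $v_i\ge\varepsilon i/2$.

**Proof.** Put $\varphi_j=0$ for $j\le0$. The sum in (12) is then $\sum_r\eta_r\varphi_{i-r}$. By induction it is nondecreasing in $i$ and at most $v_{i-1}^2$, which proves the first claim.

For the second claim, suppose that $\varphi_j\ge(\varepsilon j/2)^2$ for $1\le j<i$. Since $\sum_r\eta_r\min(r,i)=\sum_{r\le i}1/r\le1/\varepsilon$, we get

$$\varphi_i-\sqrt{\varphi_i}\ge v_i(v_i-2)\ge\frac{\varepsilon^2}4\sum_r\eta_r\big(i^2-2i\min(r,i)\big)\ge\Big(\frac{\varepsilon i}2\Big)^2-\frac{\varepsilon i}2 .$$

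As $\varphi_i\ge1$, this implies $v_i\ge\sqrt{\varphi_i}\ge\varepsilon i/2$. ■

In particular, $v_i\le4\varepsilon\tau$ for every wall. Each wall receives two parameters $\chi_i$ and $J_i$, subject to

$$|\chi_i-2|\le\sqrt\varepsilon,\qquad |J_i-v_i|\le0.1. \tag{13}$$

Vectors of different chains are to be orthogonal. Within a chain we prescribe $f^Tc_i=-\kappa_i$ and $c_i^Tc_j=G_{ij}$, where

$$\kappa_i=\frac{\chi_i\Pi}Q,\qquad G_{ii}=\frac1{\tau^2},\qquad G_{ij}=G_{ji}=-\frac{\eta_{i-j}\varphi_j}{2\tau^2v_iJ_j}\quad(j<i). \tag{14}$$

The monotonicity of $v_i$ and (13) give

$$\sum_{j>i}\eta_{j-i}\varphi_i\frac{v_j+0.1}{v_j}\le(v_i-1)(v_i+0.1)\le J_i(J_i-0.7). \tag{15}$$

**Lemma 5.2.** For all parameters satisfying (13), the prescribed Gram matrix of $f$ and the vectors $c_i$ of a stage is positive definite. Moreover, $(G^{-1})_{ii}=O(\tau^2/\varepsilon)$ for every wall.

**Proof.** First consider one chain. Write $x_i=J_iq_i$, and put $q_i=0$ and $J_i=v_i$ for $i>2N$. For $1\le j<i$ let $F_{ji}=\eta_{i-j}\varphi_jJ_i/v_i$. By (12) and (15),

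$$\sum_{j<i}F_{ji}+\sum_{j>i}F_{ij}\le J_i(v_i-2)+J_i(J_i-0.7)\le2J_i^2-2J_i .$$

Consequently,

$$2\tau^2x^TGx=2\sum_iJ_i^2q_i^2-2\sum_{j<i}F_{ji}q_iq_j\ge\sum_{j<i}F_{ji}(q_i-q_j)^2+2\sum_iJ_iq_i^2 . \tag{16}$$

Sum (16) over the chains of the stage. The Cauchy–Schwarz inequality then gives

$$(\kappa^Tx)^2\le\frac{9\Pi^2}{Q^2}\Big(\sum_iJ_i\Big)\tau^2\,x^TGx=O(\varepsilon^{15})\,x^TGx,$$

because $\Pi^2/Q^2=\varepsilon^{-26}n^{-11/5}$ and $WN\tau^2=O(\varepsilon^{41}n^{11/5})$. Thus the Schur complement $G-\kappa\kappa^T$ is positive definite.

The second claim is the familiar logarithmic resistance bound for conductances of order $r^{-2}$. Fix $i$, and let $\bar q_r$ be the mean of $q$ over $I_r=\{j:2^r\le j-i+1<2^{r+1}\}$. Then $\bar q_0=q_i$, and $\bar q_r=0$ once $2^r>2N$. For $j\in I_r$ and $j'\in I_{r+1}$ we have $F_{jj'}\ge\eta_{j'-j}J_i^2/3\ge2^{-2r-4}J_i^2/3$. By convexity,

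$$J_i^2(\bar q_r-\bar q_{r+1})^2\le24\sum_{j\in I_r,\ j'\in I_{r+1}}F_{jj'}(q_j-q_{j'})^2 .$$

There are $O(\ln n)$ relevant values of $r$. So Cauchy–Schwarz and (16) yield $x_i^2=O(\tau^2\ln n)\,x^TGx$ for all $x$, which is the claim. ■

We *install* the walls one at a time, in order of their hitting times. Installed walls have the prescribed inner products, with parameters satisfying (13). The other walls have $c_i=0$. Every matrix obtained in this way is admissible.

For a wall $j$, let $Y_{k,j}$ and $Z_{k,j}$ be the results of applying $S$ and $D$ to the sequence $w_{k,j}$, after replacing its terms with $k<t_0/2$ by zero. By Lemma 4.2, the component of $p_k$ in $H_\ell$ is $X_kf+\sum_jZ_{k,j}c_j$. The *depth* $d_{k,i}=\lambda_k-b_i^Tp_k$ of an installed wall therefore satisfies

$$w_{k,i}=d_{k,i}^+,\qquad d_{k,i}=-g_k+\kappa_iX_k-\sum_jG_{ij}Z_{k,j}. \tag{17}$$

Here and below, $j$ runs over the installed walls of the same chain. For $(1+\varepsilon^2)t\le k\le2t$, Lemmas 4.2 and 4.3 give

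$$d_{k+1,i}-d_{k,i}=\theta_k\Big[(2+o(1))\Pi-\sum_jG_{ij}(Y_{k,j}+a_{k+1}w_{k,j})\Big]. \tag{18}$$

We call an installed wall $i$ *tuned* if

- $d_{k,i}\le0$ for $t_0/2\le k\le h_i$, with equality at $k=h_i$;
- $Y_{h_i,i-1}=2\tau^2\Pi J_{i-1}$, in case $i>1$.

Let $\psi(z)=\sin z$ on $[0,\pi]$ and $\psi(z)=\pi-z$ on $[\pi,4]$.

**Lemma 5.3.** Suppose that all installed walls are tuned. Let wall $i$ be installed, and let $k=h_i+r$ with $0\le r\le4\tau$. Then the other installed walls of its chain are inactive at time $k$, and

$$d_{k,i}=\tau\theta_{h_i}\Pi\big(v_i\psi(r/\tau)+o(1)\big),\qquad Y_{k,i}=\tau^2\Pi\big(v_i-v_i\psi'(r/\tau)+o(1)\big). \tag{19}$$

**Proof.** We use induction on $i$, and for fixed $i$ on $k$. Later walls are inactive up to time $h_{i+1}$ because they are tuned. Earlier walls are inactive at time $h_i$ by induction; for wall $i-1$ this follows from $\psi(4)<0$.

As long as the earlier walls stay inactive, they have $Y_{k,j}=2\tau^2\Pi J_j$. By (12) and (14), their total contribution to the bracket in (18) is then exactly $(v_i-2)\Pi$. In particular, no error is inherited from earlier collisions. Thus

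$$d_{k+1,i}-d_{k,i}=\theta_k\big[(v_i+o(1))\Pi-\tau^{-2}(Y_{k,i}+a_{k+1}d_{k,i}^+)\big]. \tag{20}$$

Put $x_r=d_{k,i}/(\tau\theta_{h_i}\Pi)$ and $q_r=v_i-Y_{k-1,i}/(\tau^2\Pi)$, so that $(x_0,q_0)=(0,v_i)$. Since $\tau^2\le t_0$, both $\theta_k/\theta_{h_i}$ and $a_k\theta_{h_i}$ equal $1+O(1/\tau)$. Hence

$$\tau(x_{r+1}-x_r)=q_r+o(1)+O\Big(\frac{|x_r|+|q_r|}\tau\Big),\qquad \tau(q_{r+1}-q_r)=-x_r^++O\Big(\frac{|x_r|}\tau\Big).$$

This is a perturbed Euler scheme, with step $1/\tau$, for the Lipschitz system $\dot x=q$, $\dot q=-x^+$. The exact solution is $(v_i\psi,v_i\psi')$. Its local truncation error is $O(v_i/\tau^2)$, and $v_i/\tau=o(1)$. So the distance $\delta_r$ between the scheme and the exact solution satisfies

$$\delta_0=0,\qquad\delta_{r+1}\le(1+O(1/\tau))\delta_r+o(1)/\tau .$$

Therefore $\delta_r=o(1)$ for $r\le4\tau$. Also $a_{k+1}w_{k,i}=O(\tau\Pi v_i)=o(\tau^2\Pi)$. This proves (19) for as long as the earlier walls stay inactive.

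It remains to show that they do. If they have stayed inactive up to time $k$, then

$$Y_{k,j}+a_{k+1}w_{k,j}\le2\tau^2\Pi(v_j+0.1)\qquad\text{for all } j\le i.$$

Apply (18) to a wall $j<i$. Its predecessors contribute $(v_j-2)\Pi$, the wall itself contributes $-2J_j\Pi$, and the contribution of its successors is bounded by (15). We obtain

$$\frac{d_{k+1,j}-d_{k,j}}{\theta_k\Pi}\le2+o(1)+(v_j-2)-2J_j+(J_j-0.7)<0 .$$

So wall $j$ is also inactive at time $k+1$. ■

**Lemma 5.4.** All walls can be installed so that all of them are tuned.

**Proof.** Suppose that the walls installed so far are tuned, and let wall $i$ be next. We choose its parameters from the run for the current matrix.

If $i>1$, put $J_{i-1}=Y_{h_i,i-1}/(2\tau^2\Pi)$. This parameter has not yet appeared in any inner product, and it equals $v_{i-1}+o(1)$ by (19). The numbers $G_{ij}$ with $j<i$ are now determined. Define

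$$\bar d_k=-g_k+\frac{\chi_i\Pi}QX_k+\sum_{j<i}|G_{ij}|Z_{k,j},$$

and choose $\chi_i$ so that $\bar d_{h_i}=0$. By (9), (11) and Lemma 4.2(c),

$$g_{h_i}=(1+O(\varepsilon))\,4\varepsilon\Pi,\qquad X_{h_i}=(1+O(\varepsilon))\,2\varepsilon Q .$$

Lemma 5.3 gives $Z_{h_i,j}=O((i-j)\tau^3\Pi J_j/t)$, so

$$\sum_{j<i}|G_{ij}|Z_{h_i,j}=O(\Pi\tau v_i\ln n/t)=O(\Pi\tau^2/t_0)=O(\varepsilon^2\Pi).$$

Hence $\chi_i=2+O(\varepsilon)$, which satisfies (13).

Next, $\bar d_k\le0$ for $t_0/2\le k\le h_i$. Indeed, up to time $(1-\varepsilon^2)t$ it equals $-g_k$. From then until $(1+\varepsilon^2)t$ it equals $-g_k+O(\varepsilon^2\Pi)<0$. After that its increments are at least $(2-o(1))\theta_k\Pi>0$, and it reaches zero at $h_i$.

By Lemma 5.2, applied to a principal submatrix, there is a vector $c_i\in H_\ell$ with the prescribed inner products. Install it and update the counterweight. We claim that $w_k$, $p_k$ and $\lambda_k$ do not change for $k\le h_i$.

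Suppose that $w_0,\dots,w_{k-1}$ are unchanged, so that $U_k$ is unchanged. In the old run, wall $i$ and the counterweight always have equal values, by Lemma 4.2 and (11). The changes in their columns therefore cancel in $p_k=BU_k$. Hence $B^Tp_k$ can change only at wall $i$ and at the counterweight, and it does not change at all if $k\le(1-\varepsilon^2)t$.

For larger $k\le h_i$, keep the old $\lambda_k$. The new depth of wall $i$ is $\bar d_k\le0$, and the counterweight stays inactive by the norm estimate in the proof of Lemma 4.2(b). So the old $w_k$ and $\lambda_k$ still satisfy (6), which proves the claim.

It follows that wall $i$ is tuned. The walls installed earlier remain tuned, because their hitting times are at most $h_i$. Finally, put $J_{2N}=v_{2N}$ in each chain; this parameter does not occur in (14). ■

## 6. Lower Bound

Let $B$ be the matrix provided by Lemma 5.4.

**Lemma 6.1.** For $k\le T$ and $q\in\{u_k,y_k,\hat y_k,w_k\}$, the vector $B^TBq$ has a negative entry outside $K_4$.

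**Proof.** First let $k\le3t_0$. Since $e'^Tp_k\ge0$, the value of $w_k$ on $K_2$ is at most $\nu_k+2\rho\xi_k=O(1/n)$. The vector $q$ is a convex combination of $\bar u,w_0,\dots,w_k$, so its mass $\beta'$ on $K_2$ is $O(\varepsilon^9)$. For $i\in K_2$ we get

$$b_i^TBq\le\rho^2(-1+2\beta'+\varepsilon^{-8}\beta')<0 .$$

Now let $3t_0\le k\le T$. By the definition of the chains, every multiple of $\tau/2$ in $[\frac52t_0,T]$ is the hitting time of a wall with number $i>N$. Choose such a wall with $z=(k-h_i)/\tau\in[\frac12,1]$. Lemma 5.1 gives $v_i=\Omega(\varepsilon^2\tau)$. So, by (19) and Lemma 4.1,

$$d_{k,i}=\Omega(\varepsilon^{18}n^{-3/5}),\qquad \lambda_k=O(\rho^2T^2)=O(\varepsilon^{20}n^{-3/5}).$$

Hence $M_kb_i^TBu_k=\lambda_k-d_{k,i}<0$. By (20) and Lemma 4.3,

$$a_{k+1}b_i^TB\hat y_k=(\lambda_{k+1}-\lambda_k)-(d_{k+1,i}-d_{k,i})=-\theta_k\Pi(v_i\cos z+o(1))<0 .$$

Since $(\rho+\Gamma)M_ke^TBy_k=O(\varepsilon\Pi)$, we also have

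$$M_kb_i^TBy_k=O(\varepsilon\Pi)-\kappa_i(S\omega)_k+\sum_jG_{ij}Y_{k,j}=-\Pi(v_i\cos z+o(1))<0 .$$

For $w_k$ we use the preceding wall:

$$b_{i-1}^TBw_k=(\rho+\Gamma)e^TBw_k+G_{i,i-1}d_{k,i}.$$

The first term is $O(n^{-11/5})$, because $K_3$ and $K_4$ are inactive. The second is $-\Omega(\varepsilon^2n^{-8/5})$, because $-G_{i,i-1}=\Omega(\tau^{-2})$. ■

**Theorem 6.2.** For every sufficiently large $n$ there is an integer matrix $A$, with $n$ columns and full row rank, such that:

(a) for each $i$, system (2) has a solution with $x_i=1$;

(b) for each $k\le n^{6/5}/(\ln n)^{24}$, each of $Pu_k$, $Py_k$, $P\hat y_k$, $Pw_k$ has a negative entry.

Consequently, whatever valid cut is used, Algorithm 1 does not halt at any $k\le n^{6/5}/(\ln n)^{24}$.

**Proof.** We complete $B$ to a matrix with orthonormal rows, verify (b) and (a) for the resulting subspace, and then pass to integer data.

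*Completion.* For a wall $i$, put $\zeta_i=\sum_j(G^{-1})_{ij}c_j$. Then $c_i^T\zeta_i=1$, and $c_j^T\zeta_i=0$ for every other wall. By Lemma 5.2, $\alpha\|\zeta_i\|=O(\varepsilon^3)$. Let

$$z_0=\frac2{3\alpha}(e+2\varepsilon^4e'),$$

and let $\mathcal Z$ consist of $z_0$, all vectors $z_0+\zeta_i$, and all $p_k$ with $k\le T$. Every $z\in\mathcal Z$ satisfies

$$\|z-(e^Tz)e\|\le\varepsilon\,e^Tz .$$

For $p_k$ with $k\ge t_0/2$ this follows from Lemma 4.1(b). For smaller $k$ we have $p_k\perp H$, and the first part of the proof of Lemma 6.1 gives $e'^Tp_k=O(\varepsilon^5\rho M_k)=O(\varepsilon^5\xi_k)$.

Put $\Lambda=(I-BB^T)^{1/2}$. Then $\|\Lambda\|\le1$ and $\|\Lambda e\|\le\varepsilon$, so $\|\Lambda z\|\le2\varepsilon\,e^Tz$ on $\mathcal Z$.

The matrix $B$ has $O(n^{7/10})$ rows. Let $V$ be a uniformly random matrix with that many orthonormal rows and with $s/4$ columns. For fixed $z$, the vector $V^T\Lambda z$ is uniform on the sphere of radius $\|\Lambda z\|$. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $\delta$ in absolute value with probability at most $2\exp(-m\delta^2/2)$ [2, Lemma 2.2]. Taking $\delta^2=32\ln n/s$ and a union bound, we can fix $V$ so that

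$$\|V^T\Lambda z\|_\infty=O(\sqrt\varepsilon)\,\alpha\,e^Tz,\qquad z\in\mathcal Z. \tag{21}$$

Obtain $\tilde B$ from $B$ by adding $\frac12\Lambda[V,V,-V,-V]$ to the $s$ columns of $K_4$. The added columns sum to zero, so $\tilde B\tilde B^T=BB^T+\Lambda^2=I$.

Call two coordinates *twins* if they lie in the same block and have equal columns in $\tilde B$. Let $\mathcal T\subseteq\ker\tilde B$ be spanned by the differences of the unit vectors of twins. Let $P$ be the orthogonal projection onto

$$\mathcal L=\operatorname{range}(\tilde B^T)\oplus\mathcal T .$$

*Property (b).* Every iterate $q$ of the run for $B^TB$ is constant on blocks. Hence $Pq=\tilde B^TBq$, which agrees with $B^TBq$ outside $K_4$. On $K_4$, the entries of $PU_k$ are $(1+o(1))\alpha\xi_k>\lambda_k$, by (21) and Lemma 4.1(c). By induction using (5) and (6), the runs for $P$ and $B^TB$ coincide for $k\le T$. Lemma 6.1 now gives (b).

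*Property (a).* For each $i$ we exhibit a positive vector in $\mathcal L$ whose $i$-th entry is strictly the largest. Start from $x^0=\tilde B^Tz_0$. By (21), its entries on $K_4$ are $\frac23+o(1)$. All its other entries are $o(1)$ and at least $2\rho/(3\alpha)$. By (8), we have $1/s=o(\rho/\alpha)$.

- If $i\in K_4$, move the amount $\frac13$ to entry $i$ from a twin.
- If $i$ lies in another block, add 1 to entry $i$, and subtract this amount in equal parts from the rest of the block. The block has at least $s$ coordinates, so these entries stay positive.
- If $i$ is a wall, take $\tilde B^T(z_0+\zeta_i)$. Entry $i$ increases by 1, and the entries on $K_4$ remain $\frac23+o(1)$. The counterweight entries of the stage decrease by $1/s$. Its source entries change by at most $\rho\|\zeta_i\|=o(\rho/\alpha)$. No other entry changes.

Dividing each of these vectors by its $i$-th entry gives (a) for $\mathcal L$.

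*Integer data.* The iterates depend continuously on $P$, and so do the projections of the $n$ vectors just constructed. We have established finitely many strict inequalities for them, and these persist for all subspaces close to $\mathcal L$. Rational subspaces are dense, and $\mathcal L\ne\mathbb R^n$ by (b). So a nearby subspace is the null space of an integer matrix $A$ of full row rank that satisfies (a) and (b).

By (a), neither a proper cut nor a proof of infeasibility exists for $A$. By (b), the positivity tests fail for all $k\le T$. ■

## 7. Time Complexity

The additional tests require no additional matrix-vector products. Once $Pw_k$ is known, the vectors $Py_k$, $P\hat y_k$ and $Pu_{k+1}$ follow by convex combinations. Problem (4) can be solved in $O(n\log n)$ operations [12, Section 4], and (3) can be checked in $O(n)$. An iteration thus costs $O(n^2)$ arithmetic operations.

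By Theorem 3.3, a call of the BP costs $O(n^{3.2})$ operations, including the computation of $P$. The overall bound $O(n^{4.5}L)$ of [12] therefore drops to $O(n^{4.2}L)$. This is still above the bound $O(n^4L)$ reached by other means in [4, 5]. Theorem 6.2 shows that sharper cuts cannot close this difference by lowering the worst-case number of iterations per call.

## References

[1] Attouch, H., Peypouquet, J. and Redont, P. (2016), Fast convex optimization via inertial dynamics with Hessian driven damping, *Journal of Differential Equations*, 261(10), 5734-5783.

[2] Ball, K. (1997), An elementary introduction to modern convex geometry, in *Flavors of Geometry*, MSRI Publications 31, 1-58.

[3] Burago, D. and Ivanov, S. (2018), Examples of exponentially many collisions in a hard ball system, arXiv:1809.02800.

[4] Chubanov, S. (2015), A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming*, 153(2), 687-713.

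[5] Dadush, D., Végh, L. A. and Zambelli, G. (2020), Rescaling algorithms for conic feasibility, *Mathematics of Operations Research*, 45(2), 732-754.

[6] Nesterov, Y. (2005), Excessive gap technique in nonsmooth convex minimization, *SIAM Journal on Optimization*, 16(1), 235-249.

[7] Peña, J. and Soheili, N. (2017), Solving conic systems via projection and rescaling, *Mathematical Programming*, 166, 87-111.

[8] Peña, J. and Soheili, N. (2018), Computational performance of a projection and rescaling algorithm, arXiv:1803.07107.

[9] Roos, K. (2018), An improved version of Chubanov's method for solving a homogeneous feasibility problem, *Optimization Methods and Software*, 33(1), 26-44.

[10] Shi, B., Du, S. S., Jordan, M. I. and Su, W. J. (2022), Understanding the acceleration phenomenon via high-resolution differential equations, *Mathematical Programming*, 195, 79-148.

[11] Su, W., Boyd, S. and Candès, E. J. (2016), A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *Journal of Machine Learning Research*, 17(153), 1-43.

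[12] Wei, Z. and Roos, C. (2018), Using Nesterov's excessive gap method as basic procedure in Chubanov's method for solving a homogeneous feasibility problem, *Iranian Journal of Operations Research*, 9(2), 95-105.
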